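# Bimodality without a direction: the sample complexity of testing linear unimodality against Gaussian mixtures with unequal variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on $\mathbb R^p$ is linearly unimodal if all its one-dimensional projections are unimodal. Guo and Shah test this hypothesis by dip hunting: part of the data selects a direction, the rest tests the projection, and many splits are aggregated. We determine how far this can be improved when the alternative is an equally weighted mixture of two spherical Gaussians, centred at $\pm\mu$ for an unknown unit vector $\mu$, with fixed, known and unequal variances. For every bimodal mixture of this kind, apart from a sequence of critical noise levels, the optimal sample size is of exact order $p^{k/(k+1)}$. Here $k$ is an even integer determined by a one-dimensional moment problem. The exponent is $2/3$ for well-separated components, and it takes infinitely many values, tending to one, as bimodality fades. The test attaining it has vanishing size uniformly over all linearly unimodal distributions, with no moment or smoothness assumption. In contrast, no algorithm can reliably find a bimodal projection until the sample size is of order $p$, even with exponentially many attempts.

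## 1 Introduction

Many null hypotheses are intersections of simpler ones, and a natural way to refute an intersection is to exhibit a member that fails. This is the principle behind hunt-and-test procedures, which choose the member on one part of the sample and test it on the other. Splitting costs power. Guo and Shah (2023) developed rank-transformed subsampling to recover it by aggregating many splits, and showed that, under conditions on the copula of the split statistics, their test matches an oracle that knows the null distribution of the aggregate.

That oracle uses the same statistic, so the comparison leaves open how much is lost by having to exhibit a failing member at all. We study this question for one of their main applications. Their *dip hunting* test addresses the hypothesis

$$H_0:\quad \langle a,X\rangle\text{ is unimodal for every }a\in\mathbb R^p. \tag{1}$$

It finds a direction by clustering and applies the dip test of Hartigan and Hartigan (1985) to the held-out projections.

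**Example 1** (Two well-separated clusters). Draw $n$ observations from
$$\tfrac12\mathcal N(\mu,\,0.06\,I_p)+\tfrac12\mathcal N(-\mu,\,0.04\,I_p),\qquad \|\mu\|=1.$$
For large $p$ the norm of an observation reveals its cluster. This does not refute (1), because a scale mixture of centred Gaussians is linearly unimodal. Nor is it enough that the clusters have different means, because they might be elongated along $\mu$.

Our results show that order $p$ observations are needed to find a bimodal projection. Nevertheless, (1) can be rejected as soon as $n/p^{2/3}\to\infty$, and this rate cannot be improved.

### 1.1 Existing approaches and related literature

Much of the theory of high-dimensional cluster detection uses a Gaussian null (Liu et al., 2008; Verzelen and Arias-Castro, 2017). With equal variances, order $p$ observations are needed even against that null (Banks et al., 2018). With unequal variances the norms expose the mixture, and the difficulty comes from the breadth of (1). Dunn et al. (2021) use projections to test the smaller null of log-concavity. We know of no earlier sublinear upper bound for (1) against these mixtures, or of a matching lower bound.

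The closest phenomenon is found by Kong and Valiant (2018). They estimate the error of the best linear predictor from fewer observations than are needed to fit it, and obtain exponents of the form $1-1/k$ with lower bounds. Our use of products of independent unbiased estimates is in the spirit of their estimators. Their guarantees assume a model for the design, whereas our test must control its size under every distribution satisfying (1). Chen et al. (2026) prove a $p^{2/3}$ lower bound for a halfspace testing problem in which the covariance of a Gaussian design may be perturbed.

Our proofs borrow three further ideas:

- hiding a moment-matched law in a random direction (Diakonikolas et al., 2017);
- drawing inference from independent batches when only median bias is controlled (Kuchibhotla et al., 2024);
- the second-moment argument for random projections (Diaconis and Freedman, 1984).

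### 1.2 Contributions and organisation

Section 2 introduces a moment problem that defines a sequence of noise thresholds, and a test that estimates moments of a projection without estimating its direction. Section 3 shows that the test is uniformly valid and attains the optimal rate strictly between consecutive thresholds, with no logarithmic loss. Section 4 gives the lower bound for hunting and its consequences for aggregated dip hunting. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Method

### 2.1 Setup

A law on $\mathbb R$ is unimodal if its distribution function is convex to the left of some point and concave to its right. Let $\mathcal P_0$ be the set of all laws on $\mathbb R^p$ satisfying (1). We observe iid $X_1,\dots,X_n$ and test $\mathcal P_0$ against

$$P_\mu:=\tfrac12\mathcal N(\mu,\sigma_+^2I_p)+\tfrac12\mathcal N(-\mu,\sigma_-^2I_p),\qquad \sigma_-^2=v,\quad\sigma_+^2=v+\delta,\quad \|\mu\|=1 .$$

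The variance gap $\delta>0$ and the noise level $v>0$ are fixed and known. The direction $\mu$ is unknown, and limits are taken as $p\to\infty$.

**Notation.** We write $Z$ for a standard normal variable independent of everything else, $\phi_\tau$ for the $\mathcal N(0,\tau)$ density, and $d\mu$ for the uniform law on the unit sphere. Constants $c,C>0$ may depend on $v$, $\delta$ and the order $k$ below, but not on $p$ or on the null distribution.

### 2.2 A moment problem

Let $G$ be uniform on $\{-1,+1\}$ and let $Y$ be real-valued. With $\xi\sim\mathcal N(0,I_p)$ independent of $(G,Y)$, put

$$X=Y\mu+\sigma_G(I-\mu\mu^\top)\xi. \tag{2}$$

The choice $Y=G+\sigma_GZ$ gives $P_\mu$. Its moments within the two clusters are
$$m_{j,\pm}(v):=\tfrac12\,\mathbb E(\pm1+\sigma_\pm Z)^j .$$

**Definition 1.** The pair $(G,Y)$ is *$v$-admissible* if $rY+\sqrt{1-r^2}\,\sigma_GZ$ is unimodal for every $r\in[0,1]$. For $p\ge2$, this says exactly that (2) is linearly unimodal.

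**Definition 2.** For even $k\ge0$, the level $v$ is *$k$-compatible* if some $v$-admissible pair satisfies, for both signs,
$$\mathbb E\,\mathbb I\{G=\pm1\}Y^j=m_{j,\pm}(v)\quad(j<k),\qquad \mathbb E\,\mathbb I\{G=\pm1\}Y^k\le m_{k,\pm}(v).$$
Let $v_k$ be the infimum of the $k$-compatible levels. It depends on $\delta$ but not on $p$.

**Proposition 1** (Thresholds). *There is $v_\infty\in(0,\infty)$ such that $P_\mu\in\mathcal P_0$ if and only if $v\ge v_\infty$. For $v<v_\infty$, the projection onto $\mu$ is not unimodal. Every $v>v_k$ is $k$-compatible, and*
$$0=v_0\le v_2\le v_4\le\cdots,\qquad v_k<v_\infty\ \text{ for all }k,\qquad v_k\to v_\infty,\qquad v_2\ge\tfrac1{16}-\tfrac\delta2 .$$

### 2.3 The product-moment test

Let $g(x)=+1$ if $\|x\|^2/p>v+\delta/2$, and $g(x)=-1$ otherwise. To motivate the test, average $g(X_i)X_i$ over $b$ observations from $P_\mu$ to obtain $\hat a$. For a fresh $X$, the projection $\langle\hat a,X\rangle$ is $\langle\mu,X\rangle$ plus noise with variance of order $p/b$. When $b\ll p$, this noise erases the dip.

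The noise is centred, however. A product of $k$ independent copies estimates $\langle\mu,X\rangle^k$ with variance of order $(p/b)^k$, and averaging over $b$ fresh observations reduces this to $p^k/b^{k+1}$. If $v<v_k$, these moments are inconsistent with (1).

Under an arbitrary null, such an estimate may be far from its expectation. The first three checks below guard against this.

> **Algorithm 1** (Product-moment test)
>
> **Input:** $v$, $\delta$, an even $k\ge2$, an integer $J$, and at least $J(k+1)b$ observations, where $b=\lceil J^2p^{k/(k+1)}\rceil$.
>
> 1. Set $\ell=\log p$, $t=\ell\sqrt p$, $s=\ell^2\sqrt{p/b}$ and $C_0=2(1+\sigma_+^2)^2$.
> 2. Form $J$ disjoint batches, each made of blocks $B_0,\dots,B_k$ of size $b$.
> 3. In each batch compute, for $1\le l\le k$ and $0\le j\le k$,
> $$\hat a_l=\frac1b\sum_{i\in B_l}g(X_i)X_i,\qquad U_{j,\pm}=\frac1b\sum_{i\in B_0}\mathbb I\{g(X_i)=\pm1\}\prod_{l=1}^j\langle\hat a_l,X_i\rangle .$$
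> 4. A batch *passes* if all of the following hold.
>    - (C1) $\big|\|X_i\|^2/p-\sigma^2_{g(X_i)}\big|\le1/\ell$ for every $i$ in the batch.
>    - (C2) For every such $i$, the inner products of $X_i$ with the other members of the batch are at most $t$ in absolute value and have mean square at most $C_0p$.
>    - (C3) $|\langle\hat a_1,X_i\rangle|\le s$ for every $i\in B_0$.
>    - (C4) $|U_{j,\pm}-m_{j,\pm}(v)|\le1/J$ for all $j\le k$ and both signs.
> 5. Reject $H_0$ if every batch passes.

## 3 Theory

### 3.1 Size and power

In the next two results, $k\ge2$ is even and fixed, and $J\to\infty$ with $J\le\log p$.

**Theorem 1** (Validity of Algorithm 1). *If $v<v_k$, then*
$$\sup_{P\in\mathcal P_0}\mathbb P_P(\text{reject})\to0 .$$

**Theorem 2** (Power of Algorithm 1). *We have $\inf_{\|\mu\|=1}\mathbb P_{P_\mu}(\text{reject})\to1$.*

The algorithm uses $O(J^3p^{k/(k+1)})$ observations, and $J$ may grow arbitrarily slowly.

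### 3.2 A lower bound for all tests

**Theorem 3** (Lower bound). *Let $k\ge2$ be even, $v>v_{k-2}$ and $n=o(p^{k/(k+1)})$. Then, uniformly over all tests $\varphi$ based on $n$ observations,*
$$\int\mathbb E_{P_\mu}\varphi\,d\mu\le\sup_{P\in\mathcal P_0}\mathbb E_P\varphi+o(1).$$

Define the minimax risk
$$\mathcal R(n,p):=\inf_\varphi\Big\{\sup_{P\in\mathcal P_0}\mathbb E_P\varphi+\sup_{\|\mu\|=1}\mathbb E_{P_\mu}(1-\varphi)\Big\}.$$
Theorems 1–3 immediately give our main result.

**Corollary 1** (Sample complexity). *If $v_{k-2}<v<v_k$ for an even $k\ge2$, then*
$$\mathcal R(n,p)\to\begin{cases}1,& n/p^{k/(k+1)}\to0,\\[2pt] 0,& n/p^{k/(k+1)}\to\infty.\end{cases}$$

By Proposition 1, these intervals cover the bimodal range $(0,v_\infty)$ apart from the points $v_k$, and infinitely many of them are non-empty. The exponent is therefore a step function of $v$, with values in $\{2/3,4/5,6/7,\dots\}$, that tends to one as $v\uparrow v_\infty$. It equals $2/3$ whenever $(\sigma_+^2+\sigma_-^2)/2<1/16$, as in Example 1.

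At a threshold, Theorems 1 and 2 apply with a larger $k$. Thus for every $v<v_\infty$, order $p^{1-\epsilon}$ observations suffice for some $\epsilon>0$.

## 4 Application to dip hunting

Call a unit vector $a$ *productive* if $\langle a,X\rangle$ is not unimodal under $P_\mu$.

**Theorem 4** (Hunting needs a linear sample). *Let $\hat a^{(1)},\dots,\hat a^{(L)}$ be unit vectors computed in any way from $X_1,\dots,X_n$ and external randomness. Let $\varepsilon(\mu)$ be the probability under $P_\mu$ that at least one is productive. Then*
$$\int\varepsilon(\mu)\,d\mu\le\sqrt{2L}\,\exp\Big(\frac n{2v}-\frac{vp}{16}\Big).$$
*In particular, the bound is at most $\sqrt2\,e^{-vp/64}$ when $n\le v^2p/16$ and $L\le e^{vp/32}$.*

In this regime, with high probability, every univariate hypothesis examined by dip hunting is true. This holds for every clustering algorithm and split ratio, and the list may include the directions found on subsamples.

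To translate this into power, take $L$ iid random splits. On split $l$, compute $\hat a^{(l)}$ from one part. Compute a p-value $\pi_l$ from the projections of the other part, using a test that is valid for every unimodal law.

**Corollary 2** (Power of aggregated dip hunting).

1. *Any merging rule that has level $\alpha$ for all exchangeable valid p-values has power at most $\alpha+\varepsilon(\mu)$.*
2. *Let $T_l=1-\pi_l$ have distribution function $F_T$, and put $\tilde T_l=F_T(T_l)$. Let $S$ be non-decreasing and 1-Lipschitz in the supremum norm. Consider a sequence of alternatives with $\varepsilon(\mu)\to0$, along which $S(\tilde T_1,\dots,\tilde T_L)$ has a continuous limit law. If $\hat c$ converges in probability to the upper $\alpha$ quantile of that law, then*
$$\limsup\,\mathbb P\{S(T_1,\dots,T_L)>\hat c\}\le\alpha .$$

The quantile in part 2 is the target of rank-transformed subsampling. So when that calibration works as intended, dip hunting has trivial power at sample sizes for which Algorithm 1 is consistent. The ratio of the sample sizes needed is at least of order $p^{1/(k+1)}$, which is $p^{1/3}$ in Example 1.

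## 5 Discussion

The loss identified here comes from requiring each split to name a direction. Splitting itself is not the cause, since Algorithm 1 also splits the data. It combines several hunted directions on the same observation before any test is applied, which allows their errors to cancel.

Our results have limitations. Algorithm 1 is built to establish the rate: it is tuned to the parameters of the alternative other than $\mu$, and we make no claim about its performance at practical sample sizes. We have not computed the thresholds in closed form, determined the exact rate at them, or shown that every interval $(v_{k-2},v_k)$ is non-empty. An adaptive test with usable constants would be a natural next step.

## Appendix A: The moment problem

We use two classical facts: unimodality is preserved by weak limits and by convolution with a normal law (Dharmadhikari and Joag-Dev, 1988, Ch. 1).

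Normal convolution in fact produces a density with a single critical point, at which the second derivative is negative. To see this, first convolve with half of the variance, obtaining a smooth unimodal density $f$ with mode at $0$, say. Then
$$(f*\phi_\tau)'(y)=\phi_\tau(y)\int e^{(xy-x^2/2)/\tau}f'(x)\,dx .$$
The integral has strictly negative derivative in $y$, because $xf'(x)$ is non-positive and not identically zero.

### A.1 Projections of the alternative

The projection of $P_\mu$ onto a unit vector $a$ with $\langle a,\mu\rangle=r$ has density
$$f_r=\tfrac12\phi_{\sigma_+^2}(\cdot-r)+\tfrac12\phi_{\sigma_-^2}(\cdot+r).$$
If $2|r|\le\sqrt v$, both components are concave between their means, so $f_r$ is unimodal. The modes of such mixtures are classical (Robertson and Fryer, 1969), and we prove the facts we need. Put $x_0=(\sigma_--\sigma_+)/(\sigma_-+\sigma_+)\in(-1,0)$.

**Lemma A.1.** *For $0<r\le1$, we have $f_r'(rx_0)<0$, and $f_r$ has exactly one critical point below $rx_0$, at which $f_r''<0$. If $f_1$ is unimodal, then $f_1'\le0$ on $[x_0,\infty)$, and $f_r'<0$ on $[rx_0,\infty)$ for $0<r<1$.*

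*Proof.* All critical points lie in $(-r,r)$. On this interval put $A=(r+y)/\sigma_-$ and $B=(r-y)/\sigma_+$. Then $f_r'(y)$ is a positive multiple of
$$Be^{-B^2/2}/\sigma_+^2-Ae^{-A^2/2}/\sigma_-^2. \tag{3}$$
At $y=rx_0$ we have $A=B$, so (3) is negative.

At a critical point below $rx_0$ we have $A<B$ and $Be^{-B^2/2}>Ae^{-A^2/2}$. Hence
$$\frac{B^2-A^2}2<\log\frac BA\le\frac{B^2-A^2}{2AB},$$
so $AB<1$ and $A<1$. At that point $f_r''$ is a positive multiple of
$$\frac{B-1/B}{\sigma_+}+\frac{A-1/A}{\sigma_-}<\Big(\frac1A-A\Big)\Big(\frac1{\sigma_+}-\frac1{\sigma_-}\Big)<0 .$$
Every such critical point is thus a strict maximum, so there is exactly one. In particular, unimodality of $f_1$ forces $f_1'\le0$ on $[x_0,\infty)$.

Finally, take $y=rx$ with $x\in(x_0,1)$. The ratio $B/A$ is free of $r$, and $A^2-B^2$ is a positive multiple of $r^2$. The ratio of the first term of (3) to the second therefore increases strictly with $r$, which gives the last claim. ∎

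### A.2 Perturbing an admissible pair

Fix $0<\eta<v$ and $K\ge\max(\sigma_+,1)$. For a pair $\lambda=(\lambda_+,\lambda_-)$ of finite measures and $r\in[0,1]$, define
$$f_{\lambda,r}(y)=\sum_\pm\int\phi_{\tau_\pm(r)}(y-rx)\,\lambda_\pm(dx),\qquad\tau_\pm(r)=r^2\eta+(1-r^2)\sigma_\pm^2\in[\eta,K^2].$$
If $\lambda$ is the joint law of $(G,W)$, these are the densities in Definition 1 for $Y=W+\sqrt\eta Z$.

Let $\mathcal C_K$ be the convex cone of pairs with $y f_{\lambda,r}'(y)\le0$ for all $|y|\ge K$ and all $r$. Put
$$\Delta_K(\lambda)=\min_{r\in[0,1],\,|y|\le K}\max\{|f'_{\lambda,r}(y)|,\,-f''_{\lambda,r}(y)\}.$$
If $\Delta_K(\lambda)>0$, every critical point in $[-K,K]$ is a strict maximum, so there is at most one. Therefore

$$\lambda\in\mathcal C_K\text{ and }\Delta_K(\lambda)>0\quad\Longrightarrow\quad\text{every }f_{\lambda,r}\text{ is unimodal}. \tag{4}$$

Since $\tau_\pm\ge\eta$, the functional $\Delta_K$ is continuous in total variation.

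**Lemma A.2.** *The cone $\mathcal C_K$ contains every pair whose components are sums of measures of the following types:*

- *(a) supported on $[-K,K]$;*
- *(b) symmetric and unimodal about a point of $[-K,K]$;*
- *(c) with density proportional to $\mathbb I_{[-R,R]}+\mathbb I_{[-R,2R]}$, or to its reflection.*

*It is also closed under applying the map $x\mapsto x\,\mathbb I\{|x|\le R\}$ to both components, for any $R>0$.*

*Proof.* Types (a) and (b) are immediate.

For (c), the case $r=0$ is trivial. For $r>0$, absorb $r$ into $R$. The derivative is then a positive multiple of
$$2\phi_\tau(y+R)-\phi_\tau(y-R)-\phi_\tau(y-2R).$$
Comparing distances shows that this is non-negative for $y\le0$ and non-positive for $y\ge R/2$. If $\sqrt\tau\le y<R/2$, it is negative because $\phi_\tau(y-R)/\phi_\tau(y+R)=e^{2Ry/\tau}\ge e^4$.

For the last claim take $y\ge K$; the other tail is symmetric. If $y\ge rR$, all the truncated and rescaled mass lies at or to the left of $y$, so the derivative is non-positive. Otherwise, each moved point $x$ has its contribution $\phi_\tau'(y-rx)$ replaced by $\phi_\tau'(y)$. For $x>R$, a positive number is replaced by a negative one. For $x<-R$ the contribution also decreases, since $\phi_\tau'$ is increasing on $[\sqrt\tau,\infty)$. ∎

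The next lemma converts the inequality in Definition 2 into an equality and matches one further moment. This is why only even orders occur.

**Lemma A.3** (Regularisation). *Let $k\ge0$ be even and $v>v_k$. There is a $v$-admissible pair $(G,Y)$ with*
$$\mathbb E\,\mathbb I\{G=\pm1\}Y^j=m_{j,\pm}(v)\quad\text{for all }j\le k+1,$$
*such that the density of $Y$ given $G=\pm1$ is bounded by a constant times that of $\mathcal N(\pm1,\sigma_\pm^2)$.*

*Proof.* Choose a $k$-compatible level $u\in(0,v)$, let $\nu$ be the law of a witnessing pair, and set $\eta=v-u$. Let $m$ be the vector of the $m_{j,\pm}(u)$ with $j\le k+1$.

Each $f_{\nu,r}$ is a unimodal law convolved with $\phi_\eta$, so it has a single, non-degenerate critical point. By continuity and compactness in $r$, these points are bounded. Hence $\nu\in\mathcal C_K$ and $\Delta_K(\nu)>0$ for all large $K$.

Take $K$ so large that $[-K,K]$ also contains the $k+2$ Gauss quadrature nodes of each of $\mathcal N(1,u+\delta)$ and $\mathcal N(-1,u)$. The quadrature weights are positive and the Vandermonde matrices are invertible. So every vector close enough to $m$ is the moment vector of a pair of positive measures on these nodes.

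We claim that some compactly supported $\lambda'\in\mathcal C_K$ is arbitrarily close to $\nu$ in total variation and has moment vector $m'$ arbitrarily close to $m$. It is built in three steps.

1. Truncate $\nu$ as in Lemma A.2, with $R$ large. This changes the measure and its moments up to order $k$ arbitrarily little.
2. Add to each component a uniform measure on $[-R',R']$ whose $k$th moment equals the deficit of $\nu$ at order $k$. The deficit is non-negative, and it is zero if $k=0$.
3. Add to each component a measure of type (c), at scale $R'$, that makes the moment of order $k+1$ correct. Reflection allows either sign.

As $R'\to\infty$, all other moments of the added measures up to order $k+1$, including their masses, tend to zero. This proves the claim.

Now fix a small $\epsilon>0$, and take $\lambda'$ with both errors much smaller than $\epsilon$. Let $\lambda''$ be the pair on the nodes with moment vector $m+(1-\epsilon)(m-m')/\epsilon$. Then
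$$\lambda=(1-\epsilon)\lambda'+\epsilon\lambda''$$
lies in $\mathcal C_K$, has moment vector exactly $m$, and is within $O(\epsilon)$ of $\nu$. Thus $\Delta_K(\lambda)>0$ for small $\epsilon$.

Take $(G,W)\sim\lambda$ and $Y=W+\sqrt\eta Z$. This pair is $v$-admissible by (4) and has the required moments. The density bound holds because $W$ is bounded and $\eta<\sigma_\pm^2$. ∎

### A.3 Proof of Proposition 1

*The level $v_\infty$.* By the two classical facts, the levels at which $f_1$ is unimodal form a closed half-line. It contains $v=4$. It excludes small $v$, for which $f_1'(x_0)<0<f_1'(0)$. Call its endpoint $v_\infty$. By Lemma A.1, unimodality of $f_1$ implies that of every $f_r$, so $P_\mu\in\mathcal P_0$ exactly when $v\ge v_\infty$.

*Monotonicity and the limit.* Adding independent $\mathcal N(0,\eta)$ noise to $Y$ turns a witness at level $v$ into a witness at level $v+\eta$. So every $v>v_k$ is $k$-compatible. A witness for $k+2$ is a witness for $k$, and $Y\equiv0$ shows that $v_0=0$. The Gaussian pair itself shows that $v_k\le v_\infty$.

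If $v>\sup_kv_k$, the witnesses for successive $k$ converge weakly to $(G,G+\sigma_GZ)$, by the method of moments. Admissibility is weakly closed, so $v\ge v_\infty$. Hence $v_k\to v_\infty$.

*The bound on $v_2$.* A witness for $k=2$ has $\mathbb E(Y-G)^2\le v+\delta/2$, so
$$q:=\mathbb P(|Y-G|\ge\tfrac12)\le4(v+\delta/2).$$
The interval $[-\frac12,\frac12]$ has mass at most $q$, and each adjacent open unit interval has mass at least $\frac12-q$. Since $Y$ is unimodal, the middle interval has at least the smaller of the two outer masses. Thus $q\ge\frac14$, and $v\ge\frac1{16}-\frac\delta2$.

*Strict inequality.* Put $\eta=v_\infty/2$. Choose a smooth, compactly supported $h_0$ with vanishing moments of orders $0,\dots,k$ and $h_0'(0)<0$. The $(k+1)$th derivative of a suitable bump function will do. For large $M$, the function $h=h_0(\cdot/M)$ satisfies $(h*\phi_\eta)'<0$ on $[-1,1]$.

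For $v$ near $v_\infty$, let $\lambda$ have densities
$$\gamma+\epsilon h\quad\text{and}\quad\tfrac12\phi_{\sigma_-^2-\eta}(\cdot+1),\qquad\text{where }\gamma=\tfrac12\phi_{\sigma_+^2-\eta}(\cdot-1).$$
If $(G,W)\sim\lambda$, then $Y=W+\sqrt\eta Z$ has the moments $m_{j,\pm}(v)$ up to order $k$.

Fix $c>0$ with $\gamma\ge2c$ on the support of $h$ for all $v$ near $v_\infty$, and write
$$\gamma+\epsilon h=\min(\gamma,c)+\{(\gamma-c)_++\epsilon h\}.$$
For a fixed large $K$ and all small $\epsilon$, the two terms are non-negative and of types (b) and (a). So $\lambda\in\mathcal C_K$.

Write $f_{\lambda,r}=f_r+\epsilon h_{[r]}$, where $h_{[1]}=h*\phi_\eta$, and first take $v=v_\infty$. By Lemma A.1, the quantity $\max\{|f_r'(y)|,-f_r''(y)\}$ vanishes only on a compact set of points $(r,y)$ in $\{1\}\times(x_0,1)$. On a neighbourhood of this set we have $f_r'\le0$ and $h_{[r]}'<0$, so $f_{\lambda,r}'<0$. On the rest of $[0,1]\times[-K,K]$, the quantity is bounded away from zero.

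Hence $\Delta_K(\lambda)>0$ for some small $\epsilon>0$. By continuity this persists for $v$ slightly below $v_\infty$. Such $v$ are $k$-compatible by (4), so $v_k<v_\infty$. ∎

## Appendix B: Proofs for Algorithm 1

### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $\bar\zeta$ be the mean of $b$ iid copies of a bounded variable $\zeta$. Then*
$$\mathbb P\Big\{\bar\zeta\ge\mathbb E\zeta-8\min\big(\|\zeta\|_\infty b^{-1},\ \|\zeta\|_3\,b^{-2/3}\big)\Big\}\ge\tfrac14 .$$

*Proof.* We may assume that $\sigma^2=\operatorname{var}\zeta>0$. If $\mathbb E|\zeta-\mathbb E\zeta|^3\le\sigma^3\sqrt b/4$, the Berry–Esseen theorem, whose constant is at most one, gives $\mathbb P(\bar\zeta\ge\mathbb E\zeta)\ge1/4$. Otherwise
$$\sigma^3\sqrt b<\min\big(8\|\zeta\|_\infty\sigma^2,\ 32\|\zeta\|_3^3\big).$$
Then $\sigma/\sqrt b$ is at most the stated slack, and Cantelli's inequality gives probability at least $1/2$. ∎

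**Lemma B.2.** *Let $E$ be a symmetric measurable set of pairs. Draw two independent samples of size $b$ from $P$, and suppose that with probability at least $1/2$ no pair across them lies in $E$. Put $A=\{x:\mathbb P((x,X)\in E)>1/b\}$. Then*
$$P(A)\le2/b,\qquad (P\otimes P)\{E\cap(A^c\times A^c)\}\le3/b^2 .$$

*Proof.* Some pair lies in $E$ with probability at least $(1-e^{-bP(A)})(1-e^{-1})$. This exceeds $1/2$ if $bP(A)>2$.

Let $N$ count the cross pairs in $E\cap(A^c\times A^c)$. Separate the pairs of pairs that coincide, share one point, or are disjoint. The definition of $A$ gives $\mathbb EN^2\le3\mathbb EN+(\mathbb EN)^2$. Hence
$$\tfrac12\ge\mathbb P(N>0)\ge\frac{\mathbb EN}{3+\mathbb EN},$$
so $\mathbb EN\le3$. ∎

### B.2 Proof of Theorem 1

Suppose that along a subsequence there are laws $P=P_p\in\mathcal P_0$ whose rejection probabilities are bounded away from zero. The batches are iid and $J\to\infty$, so a single batch passes with probability tending to one. We show that $v$ is then $k$-compatible, which contradicts $v<v_k$.

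**Step 1: a bounded kernel.** Let $E_0$ be the set of pairs $(x,x')$ for which either point violates (C1) or $|\langle x,x'\rangle|>t$. Call $x$ *heavy* if
$$\int\langle x,x'\rangle^2\,\mathbb I\{(x,x')\notin E_0\}\,dP(x')>(C_0+1)p .$$
Let $E$ be $E_0$ together with all pairs containing a heavy point. Define
$$\kappa(x,x')=g(x')\langle x,x'\rangle\,\mathbb I\{(x,x')\notin E\},$$
$$F(x)=\int\kappa(x,\cdot)\,dP,\qquad\hat F_l(x)=\frac1b\sum_{i\in B_l}\kappa(x,X_i).$$
Then $|\kappa|\le t$, and for every $x$,
$$\int\kappa(x,\cdot)^2\,dP\le Cp,\qquad\int\kappa(\cdot,x)^2\,dP\le Cp. \tag{5}$$

By Hoeffding's inequality, the probability that a batch passes and contains a heavy point is at most $(k+1)b\,e^{-2b/\ell^4}\to0$. So with probability tending to one, no pair of distinct members of the batch lies in $E$. In that case $\hat F_l(X_i)=\langle\hat a_l,X_i\rangle$ for $i\in B_0$.

Hoeffding's inequality also gives $\mathbb P\{|\hat F_1(x)-F(x)|>s\}\le2e^{-\ell^2/2}$ for each $x$. By (C3), with probability tending to one every point of $B_0$ lies in $D:=\{|F|\le2s\}$. In particular $P(D)\to1$.

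For $X\sim P$, put $G_p=g(X)$ and $Y_p=F(X)\mathbb I_D(X)$.

**Step 2: $Y_p$ is nearly a projection.** Apply Lemma B.2 to $E$, and set $a=\int_{A^c}g(x')x'\,dP(x')$. Points of $A^c$ satisfy (C1), so their inner products are at most $Cp$ in absolute value. For $x\in A^c$,
$$F(x)-\langle a,x\rangle=\int_A\kappa(x,\cdot)\,dP-\int_{A^c}g(x')\langle x,x'\rangle\,\mathbb I_E(x,x')\,dP(x').$$
Since $b\ge p^{2/3}$, it follows that
$$\mathbb E\min\{|F(X)-\langle a,X\rangle|,1\}\le\frac2b+\frac{2t}b+\frac{Cp}{b^2}\to0 .$$
Thus $Y_p-\langle a,X\rangle\to0$ in probability. Lemma B.2 also gives $(P\otimes P)(E)\to0$.

**Step 3: the moments of $Y_p$.** Fix $j\le k$ and a sign. Let $h=\mathbb I\{g=\pm1\}\mathbb I_D$ and $\theta=\int hF^j\,dP$. Define
$$M_l=\int h\hat F_1\cdots\hat F_lF^{j-l}\,dP\quad(0\le l\le j),\qquad M_{j+1}=\frac1b\sum_{i\in B_0}(h\hat F_1\cdots\hat F_j)(X_i).$$
Then $M_0=\theta$. By Step 1, $M_{j+1}=U_{j,\pm}$ with probability tending to one.

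Reveal the blocks in the order $B_1,\dots,B_j,B_0$. Given the earlier blocks, $M_l$ is an average of $b$ iid terms with mean $M_{l-1}$. For $l\le j$, these terms are
$$\int H_l(x)\kappa(x,X_i)\,dP(x),\qquad H_l=h\hat F_1\cdots\hat F_{l-1}F^{j-l}.$$
By (5) and the Cauchy–Schwarz inequality, they are bounded by $C\sqrt p\,\|H_l\|_{L^2(P)}$. Applying Lemma B.1 at each stage gives
$$\mathbb P(M_{j+1}\ge\theta-\Xi)\ge4^{-k-1},\qquad\Xi=\frac{C\sqrt p}b\sum_{l=1}^j\|H_l\|_{L^2(P)}+\frac8{b^{2/3}}\|h\hat F_1\cdots\hat F_j\|_{L^3(P)} .$$

We now bound $\mathbb E\,\Xi$. By (5) and the independence of the blocks,
$$\mathbb E\|H_l\|^2_{L^2(P)}\le\int_D(F^2+Cp/b)^{j-1}\,dP\le C\{(p/b)^{k-1}+s^{2k-4}\,\mathbb EY_p^2\}.$$
Hoeffding's inequality gives $\mathbb E|\hat F_l(x)|^3\le Cs^3$ for $x\in D$. Therefore
$$\mathbb E\,\Xi\le C\Big(\frac{p^k}{b^{k+1}}\Big)^{1/2}\Big\{1+\ell^{2k}\sqrt{b/p}\,\|Y_p\|_2+\ell^{2k}b^{-1/6}\Big\}=o(1)\,(1+\|Y_p\|_2).$$

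By Markov's inequality, $M_{j+1}\ge\theta-2\cdot4^{k+1}\,\mathbb E\,\Xi$ with probability at least $4^{-k-1}/2$. The same argument gives the corresponding upper bound on $M_{j+1}$. Since (C4) holds with probability tending to one,
$$|\theta-m_{j,\pm}(v)|\le o(1)\,(1+\|Y_p\|_2).$$
Taking $j=2$ and summing over the signs shows that $\|Y_p\|_2$ is bounded. Consequently
$$\mathbb E\,\mathbb I\{G_p=\pm1\}Y_p^j\to m_{j,\pm}(v)\quad\text{for all }j\le k .$$

Along a further subsequence, $(G_p,Y_p)$ converges weakly to some $(G,Y)$. As $k$ is even, uniform integrability gives the equalities in Definition 2, and Fatou's lemma gives the inequality.

**Step 4: the limit is admissible.** Fix $r\in[0,1]$ and draw $w\sim\mathcal N(0,(1-r^2)I/p)$. For each $w$, the variable $\langle ra+w,X\rangle$ is unimodal, because $P\in\mathcal P_0$. Let $\chi_w$ be its characteristic function, and let $\chi$ be that of $rY+\sqrt{1-r^2}\,\sigma_GZ$. With $X'$ an independent copy of $X$,
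$$\mathbb E_w\chi_w(z)=\mathbb E\exp\Big\{izr\langle a,X\rangle-\frac{z^2(1-r^2)\|X\|^2}{2p}\Big\},$$
$$\mathbb E_w|\chi_w(z)|^2=\mathbb E\exp\Big\{izr\langle a,X-X'\rangle-\frac{z^2(1-r^2)\|X-X'\|^2}{2p}\Big\}.$$

Off $E$, both points satisfy (C1) and $|\langle X,X'\rangle|/p\le\ell/\sqrt p$. By Step 2, the two displays converge to $\chi(z)$ and $|\chi(z)|^2$. Hence
$$\mathbb E_w\int|\chi_w(z)-\chi(z)|^2e^{-z^2}\,dz\to0 .$$
Choose $w=w_p$ along which the integral tends to zero. The corresponding unimodal laws converge weakly to the law with characteristic function $\chi$, which is therefore unimodal. So $(G,Y)$ is $v$-admissible, and $v$ is $k$-compatible. ∎

### B.3 Proof of Theorem 2

Write $X_i=G_i\mu+\sigma_{G_i}\xi_i$. For large $p$ the algorithm uses at most $p$ observations. By the $\chi^2$ tail bound, with probability tending to one all of them satisfy (C1) and $g(X_i)=G_i$. We may therefore replace $g(X_i)$ by $G_i$.

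For fixed $x$, the variable $\langle x,X\rangle$ is sub-Gaussian with variance proxy $(1+\sigma_+^2)\|x\|^2$. If $x$ satisfies (C1), this is at most $C_0p/2$. The sub-Gaussian tail bound and Bernstein's inequality then give (C2) in all batches, with probability tending to one.

Next, $\hat a_l=\mu+b^{-1}\sum_{i\in B_l}G_i\sigma_{G_i}\xi_i$, so $\|\hat a_l\|^2\le Cp/b$ except with probability $e^{-cp}$. The same tail bound gives (C3).

The $\hat a_l$ are independent, with mean $\mu$ and covariance $\bar vI/b$, where $\bar v=v+\delta/2$. Thus $\mathbb EU_{j,\pm}=m_{j,\pm}(v)$. For independent $X,X'\sim P_\mu$, put $Q=\langle\mu,X\rangle\langle\mu,X'\rangle$. Conditioning on the $\hat a_l$ gives
$$\operatorname{var}U_{j,\pm}\le\frac1b\,\mathbb E\Big(\langle\mu,X\rangle^2+\frac{\bar v\|X\|^2}b\Big)^j+\mathbb E\Big|\Big(Q+\frac{\bar v\langle X,X'\rangle}b\Big)^j-Q^j\Big| .$$

Every fixed $L^q$ norm of $\langle X,X'\rangle$ is $O(\sqrt p)$, and that of $Q$ is $O(1)$. So the variance is
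$$O(p^k/b^{k+1}+\sqrt p/b)=O(J^{-6}).$$
By Chebyshev's inequality, (C4) fails in some batch with probability $O(J^{-3})$. None of these bounds depends on $\mu$. ∎

## Appendix C: Proofs of the lower bounds

### C.1 Proof of Theorem 3

Apply Lemma A.3 at order $k-2$, and let $Q_\mu\in\mathcal P_0$ be the law (2) built from the resulting pair. It suffices to show that $\int P_\mu^n\,d\mu$ and $\int Q_\mu^n\,d\mu$ have vanishing total variation distance. We may assume $n\ge2$.

Reveal the labels, which have the same law under both mixtures, and condition on them. All bounds below are uniform in the labels. After dividing row $i$ by $\sigma_{G_i}$, the data matrix has the form
$$(\beta+z)\mu^\top+\Gamma(I-\mu\mu^\top),\qquad\beta_i=G_i/\sigma_{G_i}, \tag{6}$$
where $\Gamma$ has iid standard normal entries and $z,\mu,\Gamma$ are independent. Write $\mathbb M(z)$ for its law.

The alternative corresponds to $z^*\sim\mathcal N(0,I_n)$. The null corresponds to a vector $z$ with density
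$$\Lambda(z)=\prod_{i=1}^n\{1+\psi_i(z_i)\}$$
relative to $\mathcal N(0,I_n)$. By Lemma A.3, the $\psi_i$ are uniformly bounded and are orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree less than $k$.

Let $e=\beta/\|\beta\|$ and $z^\circ=z-\langle e,z\rangle e+Ze$. We compare both laws with $\mathbb M(z^\circ)$.

**Step 1: $\mathbb M(z)$ and $\mathbb M(z^\circ)$.** The law of (6) is invariant under right multiplication by orthogonal matrices. It is therefore obtained, through a fixed Markov kernel, from the law of the Gram matrix
$$(\beta+z)(\beta+z)^\top+W,$$
where $W$ is an independent $n\times n$ standard Wishart matrix with $p-1$ degrees of freedom.

Condition on $(z,Z)$. Replacing $z$ by $z^\circ$ shifts the Gram matrix by a symmetric matrix supported on the span of $e$ and $z$. The $z_i$ are independent and centred with bounded variance, so $\langle e,z\rangle=O_p(1)$. The shift thus has norm $O_p(\sqrt n)=o_p(\sqrt p)$.

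Rotate so that the shift occupies the leading $2\times2$ block. The corresponding Schur complement of $W$ is Wishart with $p-n+1$ degrees of freedom and is independent of the other blocks (Muirhead, 1982, Theorem 3.2.10). Only this complement is shifted. After centring and scaling by $\sqrt p$, it converges in total variation to a non-degenerate Gaussian law on symmetric $2\times2$ matrices, by the local central limit theorem. A shift of size $o(\sqrt p)$ is therefore negligible, and $d_{\rm TV}\{\mathbb M(z),\mathbb M(z^\circ)\}\to0$.

**Step 2: $\mathbb M(z^\circ)$ and $\mathbb M(z^*)$.** Rotate the rows so that $e$ is the first coordinate vector. Under both laws, the first row is $R=\|\beta\|\mu+\xi$ with $\xi$ standard normal, and given $\mu$ it is independent of the other rows $X_\perp$.

Under $\mathbb M(z^*)$, the matrix $X_\perp$ is standard normal. Under $\mathbb M(z^\circ)$, given $\mu$, it has likelihood ratio $\bar\Lambda(X_\perp\mu)$. Here $\bar\Lambda$ is the Gaussian conditional expectation of $\Lambda$ given the projection onto $e^\perp$.

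Let $\Lambda_d$ and $\bar\Lambda_d$ be the Hermite components of degree $d$. Conditioning on a subspace preserves degree, so $\|\bar\Lambda_d\|_2\le\|\Lambda_d\|_2$. For unit vectors with $\rho=\langle\mu,\mu'\rangle$, Mehler's formula gives
$$\mathbb E\,\bar\Lambda(X_\perp\mu)\bar\Lambda(X_\perp\mu')\le\sum_d|\rho|^d\|\Lambda_d\|_2^2\le\prod_i\big(1+|\rho|^k\|\psi_i\|_2^2\big)\le e^{Cn|\rho|^k}.$$
Conditionally on $R$, the $\chi^2$ divergence between the two laws is thus at most
$$\mathbb E\big(e^{Cn|\rho|^k}\mid R\big)-1, \tag{7}$$
where $\mu,\mu'$ are independent draws from the posterior given $R$. We bound (7) on the event $\|R\|^2\le2p$, whose probability tends to one.

Write $\mu=TR/\|R\|+\sqrt{1-T^2}\,w$. Given $R$, the vector $w$ is uniform on the unit sphere of $R^\perp$. Independently, $T$ has density proportional to
$$e^{\omega x}(1-x^2)^{(p-3)/2},\qquad\omega=\|\beta\|\|R\|\le C\sqrt{np}.$$
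For every real $\omega$, the negative log-density has second derivative at least $p-3$. So its variance is at most $1/(p-3)$ (Brascamp and Lieb, 1976). Integrating this bound along the exponential family shows that $\bar T=\mathbb E(T\mid R)$ lies in $[0,C\sqrt{n/p}]$, and that $T-\bar T$ is sub-Gaussian with variance proxy $1/(p-3)$.

Decompose $\mu'$ in the same way. Then $|\rho|\le(T^2+T'^2)/2+|\langle w,w'\rangle|$. Since $k\ge2$ and all terms are bounded,
$$|\rho|^k\le C\big\{\bar T^{2k}+(T-\bar T)^2+(T'-\bar T)^2+\langle w,w'\rangle^2\big\}.$$
The variables $T-\bar T$, $T'-\bar T$ and $\langle w,w'\rangle$ are independent and sub-Gaussian with proxy $O(1/p)$. Hence (7) is at most
$$\exp(Cn^{k+1}/p^k)\,(1-Cn/p)^{-3/2}-1\to0 .$$
Together with Step 1, this proves the theorem. ∎

### C.2 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* By Section A.1, a productive direction has $|\langle a,\mu\rangle|>\sqrt v/2$.

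Reveal the labels, and take as reference the model in which both means are zero. The likelihood ratio has second moment at most $e^{n/v}$. Under the reference model the directions are independent of $\mu$. By the spherical cap bound, one of them has $|\langle a,\mu\rangle|>\sqrt v/2$ with probability at most $2Le^{-pv/8}$. The Cauchy–Schwarz inequality gives the result. ∎

*Proof of Corollary 2.* Replace $\pi_l$ by one whenever $\hat a^{(l)}$ is productive. Conditioning on the hunting part of each split shows that the modified p-values are valid under $P_\mu$. They are exchangeable, and they differ from the originals with probability at most $\varepsilon(\mu)$. This proves part 1.

The same comparison gives $F_T(x)\ge x-\varepsilon(\mu)$ on $[0,1]$, so $T_l\le\tilde T_l+\varepsilon(\mu)$. Therefore
$$S(T_1,\dots,T_L)\le S(\tilde T_1,\dots,\tilde T_L)+\varepsilon(\mu),$$
and part 2 follows from Slutsky's lemma. ∎
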